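\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\tfl}{\Rrightarrow}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\sz}{sz}

\begin{document}

\noindent{\Large\textbf{CONVERGENT POLYGRAPHS FOR\\[1mm] BOOLEAN AND ARITHMETIC CIRCUITS}}

\strut\hfill\textbf{Claude. Autonomous unpublished manuscript}

\vspace{5mm}
\begin{em}
\noindent\textbf{Abstract --} We prove that the monoidal category of Boolean functions is presented by a finite convergent $3$-polygraph. Thus finitely many local rules, applied in any order, turn every Boolean circuit over a suitable finite set of gates into a normal form that depends only on the function it computes. We prove the same result for functions over any finite field, and for formal polynomials with coefficients in $\Zb$, in $\Nb$ or in a finite commutative semiring. These presentations have a single type of wire and use no rewriting modulo associativity, commutativity or symmetry. They all come from one translation, which applies to one-sorted theories whose operations have suitably weighted normal forms in the style of Horner's rule. This class contains the one-sorted theories with a finite convergent left-linear term rewriting system, but it also allows commutativity and equations such as $x+x=0$ and $xx=x$.
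\end{em}

\section{Introduction}

A finite convergent rewriting system decides an equational theory in the simplest possible way: one applies rules until none is applicable, then compares the results. Term rewriting systems (TRSs) cannot do this for Boolean algebras or commutative rings, whatever the signature. Indeed, if $s(x,y)$ is the normal form of $x+y$, then so is $s(y,x)$. These two terms must coincide, so that $s$ contains neither variable. The usual remedies are to rewrite modulo associativity and commutativity~\cite{PetersonStickel81,Hsiang85}, or to restrict the rules by an ordering~\cite{MartinNipkow90}.

Burroni's polygraphs~\cite{Burroni93} offer another possibility. They rewrite planar circuits in which the exchange $\tau$, the duplication $\delta$ and the erasure $\epsilon$ are ordinary gates. Commutativity then becomes a rule that removes a crossing. Lafont began the study of Boolean circuits by this method, and found canonical forms and rewriting systems for the structural and the linear fragments~\cite{Lafont03}. Guiraud proved that every convergent \emph{left-linear} TRS translates into a convergent polygraph. He also proved the termination of Lafont's system for $\Zb/2\Zb$-vector spaces, which he presented as a first step towards a convergent presentation of Boolean circuits~\cite{Guiraud06}. He later refined the link between the termination of a left-linear TRS and that of its translation, and left open whether polygraphic translations are of any use without left-linearity~\cite{Guiraud07}.

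Boolean circuits raise two difficulties. The first concerns confluence. The equation $x+x=0$ compares two arbitrary terms, while a rule on circuits sees a bounded number of gates. Once duplications have been moved to the top of a circuit, as the standard translation does, two equal subterms are unrelated pieces of it. The second difficulty concerns termination. Putting two variables $y$ and $z$ in the right order calls for identities such as
$$
(p+zq)+y\,(p'+zq') \;=\; (p+yp')+z\,(q+yq').
$$
This removes a crossing between $y$ and $z$, but creates one between $q$ and $p'$, which may be computed by much larger circuits.

We overcome both difficulties and obtain finite convergent presentations of:
\begin{itemize}
\item the monoidal category of all maps $\Fb^n\to\Fb^m$, for every finite field $\Fb$, and in particular that of Boolean functions (theorem~\ref{T:fields});
\item the monoidal category of tuples of polynomials over $\Zb$, over $\Nb$ or over a finite commutative semiring, and in particular the theory of commutative rings (theorem~\ref{T:rings}).
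\end{itemize}
To our knowledge, no such presentation was known for any of these categories. Ours use finitely many derived gates, such as $(p,q,x)\mapsto(x,\,p+xq)$. They have no auxiliary type of wire, no side condition and no strategy. They are instances of theorem~\ref{T:main}, which applies to every one-sorted theory with a \emph{weighted Horner scheme}. In the normal forms, each variable runs along a single line that meets all the gates it controls, so that only variables ever have to be compared. For termination, we show that the part of a circuit on which the control of a gate depends is rewritten essentially independently of the rest.

Several ingredients come from earlier work. Our Boolean normal forms are the ordered positive Davio expansions that underlie functional decision diagrams~\cite{Kebschull92}, a variant of Bryant's diagrams~\cite{Bryant86}; the latter are studied by term rewriting, over a fixed ordered set of atoms, in~\cite{Zantema01}. The layout by staircases extends Lafont's canonical forms~\cite{Lafont03}. Weights are a weak kind of polynomial interpretation~\cite{Lankford79}, and lemma~\ref{L:neutral} uses the currents and heats of~\cite{Guiraud06,Guiraud07}. Polynomial circuits are presented by equations in~\cite{WilsonZanasi22}. Recently, Carmosino, Dang and Jackman~\cite{Carmosino26} have used term graph rewriting~\cite{Plump99} to get convergent systems that simplify Boolean circuits. Those systems leave out commutativity and do not identify all equivalent circuits.

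Section~\ref{S:translation} defines Horner schemes, their translations and their weights, and determines the irreducible circuits. Section~\ref{S:convergence} proves termination, first for the rules that do no algebraic computation (\ref{SS:neutral}) and then in general (\ref{SS:restrictions} and~\ref{SS:general}). It ends with the applications (\ref{SS:fields} and~\ref{SS:rings}).

\section{Polygraphs, Horner schemes and their translations}
\label{S:translation}

\subsection{Polygraphs}

We only consider $3$-polygraphs with one $0$-cell and one $1$-cell.

\begin{definition}
A \emph{polygraph} has a set of \emph{$2$-cells}, or \emph{gates}, each with finitely many inputs at the top and outputs at the bottom. \emph{Circuits} are built from gates and wires by juxtaposition $\star_0$ and by plugging $\star_1$, modulo the laws of strict monoidal categories. Thus independent gates may slide past each other, but wires do not cross. We write $n$ for the circuit made of $n$ parallel wires.

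A polygraph also has a set of \emph{$3$-cells} $L\tfl R$, whose \emph{source} $L$ and \emph{target} $R$ are circuits with the same numbers of inputs and outputs. A \emph{step} transforms $D_1\star_1(m\star_0L\star_0n)\star_1D_2$ into $D_1\star_1(m\star_0R\star_0n)\star_1D_2$, and a \emph{reduction} is a sequence of steps. The polygraph \emph{terminates} when it has no infinite reduction. It is \emph{convergent} when, moreover, each circuit reduces to only one irreducible circuit.
\end{definition}

We identify a one-sorted equational theory $\Tb$ with the strict monoidal category whose morphisms $n\to m$ are the $m$-tuples of $n$-ary operations, that is, of terms in $x_1,\dots,x_n$ modulo the equations. A polygraph \emph{presents} $\Tb$ when its circuits, modulo its $3$-cells, form a monoidal category isomorphic to $\Tb$. Finite multisets of natural numbers are always compared by the multiset order, which terminates~\cite{DershowitzManna79}.

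\subsection{Horner schemes}

\begin{definition}
Let $\Sigma$ be a finite set of symbols, each denoting an operation of $\Tb$, divided into:
\begin{itemize}
\item \emph{constructors} $b(p_1,\dots,p_k)$, with $k\geq0$;
\item \emph{selectors} $c(p_1,\dots,p_k;x)$, with $k\geq 0$ and a distinguished last argument;
\item at most one unary symbol $u$, the \emph{shift}.
\end{itemize}
We also fix a finite set of \emph{patterns}. These are linear terms built from constructors, with at least two occurrences of symbols. From now on, terms are built on $\Sigma$ and compared syntactically.

The \emph{letters} are the terms $u^j(x_i)$, ordered lexicographically by $(i,j)$; without a shift, they are the variables. A \emph{tree with head $\ell$} is either the letter $\ell$ or a term $c(t_1,\dots,t_k;\ell)$, where the $t_i$ are trees with heads strictly smaller than $\ell$. A \emph{canonical term} is either a tree, or a term $b(t_1,\dots,t_k)$ that is not an instance of a pattern and whose arguments are canonical.

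We call $\Sigma$ a \emph{Horner scheme} for $\Tb$ when, for every $n$, each $n$-ary operation of $\Tb$ is denoted by exactly one canonical term in $x_1,\dots,x_n$. We write $\hat t$ for the canonical term equivalent to $t$.
\end{definition}

\begin{example}\label{E:boolean}
Let $f$ be a non-constant Boolean function and $x$ the greatest variable it depends on. Then $f=P+xQ$ for unique functions $P$ and $Q\neq0$ of the smaller variables. We distinguish cases according to whether $P$ and $Q$ are constant. This gives a Horner scheme with no shift, no pattern, the constructors $0$ and $1$, and five selectors:
$$
1+x,\qquad \mathsf{X}(p;x)=p+x,\qquad \mathsf{A}(q;x)=xq,\qquad 1+xq,\qquad \mathsf{D}(p,q;x)=p+xq.
$$
\end{example}

\subsection{Polygraphic translations of Horner schemes}

Let us fix a Horner scheme $\Sigma$ for $\Tb$. Its translation $\Pc(\Sigma)$ has one gate for each constructor, the gate $\epsilon$ with one input and no output, and the following \emph{controlled} gates:
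\begin{gather*}
\tau:(p,x)\mapsto(x,p),\qquad \delta:x\mapsto(x,x),\qquad \sigma:x\mapsto(x,u(x)),\\
c:(\vec p,x)\mapsto(x,c(\vec p;x)),\qquad c^\circ:(\vec p,x)\mapsto c(\vec p;x).
\end{gather*}
Here $c$ ranges over the selectors, and $\sigma$ is present only if there is a shift. We label the inputs of a circuit by $x_1,\dots,x_n$. Then every wire carries a term and the circuit has a \emph{value} in $\Tb$.

The last output of a gate other than $\epsilon$ is its \emph{result}. The last input of a controlled gate is its \emph{control input}, and the other ones are its \emph{data inputs}. The gates $c^\circ$ are \emph{final}. The other controlled gates are \emph{open}, and their first output is their \emph{control output}.

A \emph{line} is a maximal sequence of wires in which any two consecutive ones are the control input and the control output of an open gate. A line begins either at an input of the circuit or at the result of a gate. In the second case, this gate is its \emph{origin}.

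A \emph{stair gate} is a controlled gate other than $\sigma$. A \emph{staircase} is a sequence $g_1,\dots,g_r$ of stair gates in which the control output of each one is the control input of the next. Thus its line moves leftwards, consumes consecutive wires as data, and leaves the results on its right. If $r=0$ or if $g_r$ is open, the line survives as a wire, called the \emph{free end} of the staircase.

\begin{definition}
A circuit is \emph{canonical} when it consists of the following three layers.
\begin{enumerate}
\item Each input $x_i$ enters a chain of $j_i\geq0$ gates $\sigma$, each plugged on the result of the previous one. The wires obtained carry letters, in increasing order.
\item These letters are processed from left to right. Each one is either erased by $\epsilon$ or controls a possibly empty staircase, whose data are wires left by the previous letters. If $j_i>0$, the letter $u^{j_i}(x_i)$ is not erased.
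\item A planar forest of constructors, containing no pattern, is applied to the resulting wires. Some of its components may be bare wires.
\end{enumerate}
\end{definition}

\begin{lemma}\label{L:canonical}
Every morphism of $\Tb$ is the value of exactly one canonical circuit, and the outputs of this circuit carry canonical terms.
\end{lemma}

\begin{proof}
Once a letter $\ell$ has been processed, the wires produced so far carry trees with heads at most $\ell$. Hence the outputs carry canonical terms.

Conversely, a tuple of canonical terms determines the forest, the list of trees that enter it, and the numbers $j_i$. We recover the second layer by taking the letters $\ell$ in decreasing order. If no tree of the list has head $\ell$, then $\ell$ must be erased. Otherwise, consider the leftmost tree with head $\ell$. It must be the free end if it is equal to $\ell$, and the result of a final gate if not. A tree on its right must be the result of $\tau$ if its head is smaller than $\ell$, of $\delta$ if it is $\ell$, and of $c$ if it is $c(\dots;\ell)$. This describes exactly one staircase. Undoing it gives a list of trees with heads smaller than $\ell$, and we continue with that list.
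\end{proof}

\begin{definition}
The target of each $3$-cell of $\Pc(\Sigma)$ is the canonical circuit with the same value as its source. The sources are the following circuits.
\begin{itemize}
\item[(E1)] A gate with $\epsilon$ on its result.
\item[(E2)] An open stair gate with $\epsilon$ on its control output.
\item[(S1)] An open stair gate $G$ with $H=\sigma$ on its control output.
\item[(S2)] A gate $G=\sigma$ with $H=\sigma$ on its control output.
\item[(C)] A constructor $G$ plugged on one input of a controlled gate $H$.
\item[(P)] A pattern, whose root is denoted by $H$.
\item[(T)] A staircase $g_1,\dots,g_r$, followed by a controlled gate $H$ whose control input is the result of $G=g_1$. We require $1\leq r\leq k+1$, where $k$ is the number of data inputs of $H$.
\end{itemize}
In (T), planarity determines the data inputs of $H$. From right to left, they are the results of $g_2,\dots,g_r$ and then, as far as needed, the free end, if there is one, and further inputs of the source. The inputs of $G$ are the last inputs of the source.
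\end{definition}

The polygraph $\Pc(\Sigma)$ is finite. The $3$-cells (E1) and (E2) are called \emph{erasing}. The target of (E1) erases all the inputs, except that the control line of an open gate is kept as a wire. The target of (E2) is $c^\circ$ for $c$, it is $1\star_0\epsilon$ for $\tau$, and it is a wire for $\delta$.

In any other $3$-cell, we denote by $w$ the output which is the result of $H$, and by $t$ the term it carries in the source. The remaining outputs carry canonical terms. The $3$-cell is \emph{neutral} if $t$ is canonical. Otherwise it is \emph{proper}, and $t$ is a \emph{critical term}. We use the same adjectives for steps.

A proper $3$-cell has type (C), (P) or (T), and its gate $H$ is neither $\tau$ nor $\delta$. The results of its other gates are proper subterms of $t$. Each input of its source is a proper subterm of $t$ or is itself carried by an output.

\begin{example}
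For the scheme of example~\ref{E:boolean}, here are three proper $3$-cells of type (T). They express $x+x=0$, the commutativity of the product, and distributivity:
\begin{gather*}
\delta\star_1\mathsf{X}^\circ\;\tfl\;\epsilon\star_1\mathbf{0},
\qquad\qquad
\tau\star_1\mathsf{A}^\circ\;\tfl\;\mathsf{A}^\circ,\\
(1\star_0\mathsf{X}^\circ)\star_1\mathsf{A}^\circ\;\tfl\;
(\delta\star_02)\star_1(1\star_0\tau\star_01)\star_1(\mathsf{A}^\circ\star_02)\star_1\mathsf{D}^\circ.
\end{gather*}
Here $\mathbf{0}$ is the gate of the constant $0$. The Yang--Baxter rule is the neutral $3$-cell of type (T) with $r=2$ and $g_1=g_2=H=\tau$.
\end{example}

The source of a $3$-cell of type (C), (P) or (T) has at most two outputs besides $w$. They lie on the left of $w$, in the following order. First, there may be an \emph{output $x$}, on the line of the last input. Then there is an \emph{output $y$} if $H$ is open and controlled by the result of $G$; its line has origin $G$.

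\begin{lemma}\label{L:shape}
In the target of such a $3$-cell, the output $x$ is still on the line of the last input. The output $y$ is the result of a copy $G'$ of $G$, whose inputs are on the lines of the same inputs as those of $G$. The only exception occurs when $G$ is open and there is no output $x$. In that case, $G'=c^\circ$ if $G=c$; and if $G$ is $\tau$ or $\delta$, there is no gate $G'$ and $y$ is on the line of the input whose variable it carries.
\end{lemma}

\begin{proof}
We follow the construction of lemma~\ref{L:canonical}. The output $x$ is leftmost, so it is a free end and no staircase crosses it. The term on $y$ is a variable, or one symbol applied to increasing variables. Except for the variable on the output $x$, these variables have their leftmost occurrence in $y$. All other letters occur only in $w$, so their staircases stop on the right of $y$. Hence the only staircase that may act on $y$ or on its arguments is that of the last input, and it acts as stated.
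\end{proof}

A finite polygraph may have infinitely many critical branchings~\cite{Lafont03,GuiraudMalbos09}. The next result allows us to avoid them altogether.

\begin{proposition}\label{P:normal}
Every irreducible circuit of $\Pc(\Sigma)$ is canonical. Consequently, if $\Pc(\Sigma)$ terminates, it is a convergent presentation of $\Tb$, whose normal forms are the canonical circuits.
\end{proposition}

\begin{proof}
We use induction on the number of gates. Circuits without gates are canonical. Any other irreducible circuit $D$ consists of an irreducible, hence canonical, circuit $D_0$ followed by one gate $g$.

If $g$ is a constructor, it extends the third layer, and no pattern appears because of (P). Let us assume that it is not. Because of (C) and (E1), no input of $g$ is the result of a constructor. So $g$ slides above the third layer, which we may then ignore.

Let $z$ be the last input of $g$. It is a result or the free end of the staircase of some letter $\ell$. A staircase consumes consecutive wires and none has consumed $z$. Hence the processing of the later letters takes place on the right of $z$, and $g$ slides above it.

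Assume that $z$ is the result of a gate $G$. If $g=\epsilon$, then (E1) applies. Otherwise $g$ is controlled, with $k$ data inputs. Take $G$ and the next $k$ gates of its staircase, or all the next ones if there are fewer. The rest of the staircase lies on the left of the inputs of $g$, so the chosen gates and $g$ form a source of type (T). Both cases contradict irreducibility.

So $z$ is the free end. If $g$ is a stair gate, it extends the staircase and $D$ is canonical. If $g$ is $\epsilon$ or $\sigma$, the staircase is empty, because of (E2) and (S1). For $g=\epsilon$, the $3$-cell (E1) shows that $\ell$ is not the last letter of a non-empty chain, so $D$ is canonical. For $g=\sigma$, the $3$-cell (S2) shows that $\ell$ is the last letter of its chain. Then $g$ extends that chain, the new letter has an empty staircase, and $D$ is canonical.

The second assertion follows from lemma~\ref{L:canonical}, since steps preserve values.
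\end{proof}

\subsection{Weights}

\begin{definition}\label{D:weight}
A \emph{weight} on a Horner scheme consists of:
\begin{itemize}
\item a non-empty ordered set $A$ and a strictly monotone map $\sz:A\to\Nb$, the \emph{size};
\item for each $k$-ary symbol $f$, a map $|f|:A^k\to A$, strictly monotone in each argument, such that $\sz(|f|(a_1,\dots,a_k))>\sz(a_i)$ for every $i$;
\item for each $k$-ary constructor $b$, a monotone map $[b]:A^k\to\Nb$.
\end{itemize}
Given weights in $A$ for the variables, each term $t$ gets a weight $|t|$. If $t=b(t_1,\dots,t_k)$, we put $[t]=[b](|t_1|,\dots,|t_k|)$. We require every critical term $t$ to be of one of the following two kinds, the inequalities being meant for all weights of the variables. Either $t$ is \emph{strict}, which means that $|t|>|\hat t|$. Or $t$ is \emph{balanced}, which means that $|t|\geq|\hat t|$ and that:
\begin{itemize}
\item[(B1)] $t$ and $\hat t$ have the same variables;
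\item[(B2)] if $u$ occurs in $\hat t$, then the root of $t$ is $u$, the root of $\hat t$ is not $u$, and $u$ is only applied to variables in $\hat t$;
\item[(B3)] if $t$ contains a constructor, then the root of $\hat t$ is a constructor; if $t$ is a pattern, then moreover $[t]>[\hat t]$.
\end{itemize}
\end{definition}

These are finitely many conditions on terms. Commutativity, associativity and distributivity will give balanced terms whose weight does not decrease at all.

\section{Convergence of the translations of weighted Horner schemes}
\label{S:convergence}

Until the end of~\ref{SS:general}, we fix a Horner scheme $\Sigma$ with a weight.

\subsection{The case of erasing and neutral steps}
\label{SS:neutral}

\begin{lemma}\label{L:neutral}
There is no infinite reduction made of erasing and neutral steps.
\end{lemma}

\begin{proof}
These steps do not increase the number of gates $\sigma$. So we may assume that this number has a constant value $s$. Then (S2) is not used and no $\sigma$ is erased. Let $M\geq1$ bound the number of gates plus the number of inputs of every target, and let $\kappa=M+2$.

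We give each wire a \emph{height}.
\begin{itemize}
\item The inputs of the circuit and the results of nullary constructors have height $s+2$.
\item The result of any other constructor has height $1$ plus the greatest height of its inputs.
\item If a stair gate has data inputs of heights $p_1,\dots,p_k$ and a control input of height $h$, its result has height $p_1+\dots+p_k+\kappa^h$, and its control output has height $h$.
\item If the input of $\sigma$ has height $h$, both its outputs have height $h-1$.
\end{itemize}
All heights are at least $2$, since there are only $s$ gates $\sigma$. The \emph{heat} of a stair gate is the height of its result, and that of $\sigma$ is the height of its input. Constructors have heat $1$ and $\epsilon$ has heat $0$.

These formulas are monotone. So it suffices to check, for each $3$-cell, that the heights of the outputs do not increase and that the multiset of heats decreases. This is immediate for the erasing $3$-cells. There are four kinds of neutral ones.

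\emph{Type (T) or (C), where $H$ is a stair gate controlled by the result of $G$.} Let $m$ be the height of this result; the inputs of $G$ have heights less than $m$. Let $a$ be the sum of the heights of the other inputs of the source. In the source, the heat of $H$, which is the height of $w$, is at least $a+\kappa^m$. These other inputs occur once each in $t$, in increasing order, and never as the last argument of a selector. So their staircases in the target are empty, and every stair gate of the target is controlled by an input of $G$. The height of a result or of a free end is a sum to which each input and each stair gate contributes at most once. Hence all the heats of the target, and the new height of $w$, are at most $a+M\kappa^{m-1}+1<a+\kappa^m$. The heights of the outputs $x$ and $y$ do not increase, by lemma~\ref{L:shape}.

\emph{Type (C), with a constructor on the data input of $\tau$.} In the target, the control line crosses the inputs of the constructor instead of its result. The height of $w$ does not increase, and each new $\tau$ has less heat than the old one.

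\emph{Type (T), with $H=\sigma$.} Then $G$ is $\tau$ or $\delta$. If $G=\tau$ has input heights $(p,h)$, put $m=p+\kappa^h$. The outputs have heights $(h,m-1,m-1)$ on both sides, and the heats go from $\{m,m\}$ to $\{p,m-1,m-1\}$. If $G=\delta$, the output heights go from $(h,\kappa^h-1,\kappa^h-1)$ to $(h-1,\kappa^{h-1},h-1)$, and the heats go from $\{\kappa^h,\kappa^h\}$ to $\{h,\kappa^{h-1}\}$.

\emph{Type (S1).} The target consists of $\sigma$, then $G$, then a gate $\tau$ by which the result of $\sigma$ crosses that of $G$. Let $h$ be the height of the last input and $a$ the sum of the other ones. The first two outputs have height $h-1$ on both sides, and the third goes from $a+\kappa^h$ to $a+2\kappa^{h-1}$. The heats go from $\{a+\kappa^h,h\}$ to $\{h,\,a+\kappa^{h-1},\,a+2\kappa^{h-1}\}$.
\end{proof}

\subsection{Restrictions of circuits}
\label{SS:restrictions}

Proper steps may create staircases controlled by former data inputs, so heights say nothing about them. We handle them by following a reduction on a part of the circuit.

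\begin{definition}
A gate \emph{uses} a line when one of its inputs lies on that line. Let $S$ be a set of gates of a circuit $D$, none of them being $\epsilon$. A wire is \emph{covered} by $S$ when its line has no origin or has its origin in $S$. The set $S$ is \emph{saturated} when it covers all the inputs of its gates.

If $S$ is saturated, the \emph{restriction} $D|S$ is the following circuit without outputs. We keep the inputs of $D$ and the gates of $S$. We keep each line from its beginning to the last gate of $S$ that uses it. We delete everything else, and we plug $\epsilon$ on every input of $D$ and every output of a gate of $S$ that is left dangling.

The \emph{depth} of a wire is $0$ if its line has no origin. Otherwise it is $1$ plus the greatest depth of an input of the origin, with $\max\emptyset=0$.
\end{definition}

At a deleted gate, only the control line can survive, so $D|S$ is indeed a planar circuit. Its wires carry the same terms as in $D$. Since $\epsilon$ slides along its wire, it does not matter where we cut a line after its last use. If $S$ contains all the gates other than $\epsilon$, then $D|S$ is $D$ with its outputs erased.

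\begin{lemma}\label{L:prune}
If $S_0\subseteq S$ are saturated, then $D|S$ reduces to $D|S_0$ by steps (E1), one for each gate of $S\setminus S_0$.
\end{lemma}

\begin{proof}
Write $D$ as a vertical sequence of gates and let $g$ be the last one in $S\setminus S_0$. A gate of $S$ using the line of its result would come later, so it would belong to $S_0$. This is impossible since $S_0$ is saturated. Hence $S\setminus\{g\}$ is saturated, the result of $g$ is erased in $D|S$, and (E1) yields $D|(S\setminus\{g\})$. We conclude by induction.
\end{proof}

Consider a step from $D$ to $D'$ by a $3$-cell $L\tfl R$ that is not of type (S2), and a saturated set $S$ of $D$. The step is \emph{inner} if $S$ contains all the gates of $L$ other than $\epsilon$. It is \emph{exceptional} if it has type (S1), with $G\in S$ and $H\notin S$. Otherwise it is \emph{outer}. We identify the wires of $D$ and $D'$ that lie outside $L$ and $R$ or on their boundaries.

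\begin{lemma}\label{L:project}
If the step is not exceptional, there is a saturated set $S'$ of $D'$ that agrees with $S$ outside $L$ and $R$, covers every common wire covered by $S$, and has the following properties.
\begin{enumerate}
\item If the step is inner, then $S'$ contains all the gates of $R$ other than $\epsilon$, and the same $3$-cell, applied to the same terms, reduces $D|S$ to $D'|S'$.
\item If the step is outer, then $D|S$ reduces to $D'|S'$ by zero or more erasing steps, and no common wire covered by $S$ gets a greater depth. The only gate of $R$ that $S'$ can contain is $G'$, when $G\in S$, or, in type (S1), the gate $\sigma$, which is in $S'$ exactly when $H\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the step is inner, all the inputs of $L$ are covered and $L$ appears unchanged in $D|S$. The first assertion follows. Let us assume that the step is outer.

In types (E1) and (E2), the gate of $L$ is not in $S$. In type (S1), the gate $G$ is not in $S$. In both situations, no gate of $S$ uses the line of its result. We take $S'=S$, identifying the gates $\sigma$ of the two sides of (S1). Both $L$ and $R$ then restrict to the same part of the control line, together with $\sigma$ if it is in $S$. So $D|S=D'|S'$, and covered wires keep their depths.

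In types (C), (P) and (T), we have $H\notin S$, since saturation would otherwise make the step inner. So $w$ is not covered. The only other line that starts in $L$ and leaves it is that of the output $y$. Let $S_0$ be obtained from $S$ by removing the gates of $L$, except that we keep $G$ if $G\in S$ and there is an output $y$. This set is saturated, and $D|S$ reduces to $D|S_0$ by lemma~\ref{L:prune}. Let $S'$ be $S_0$ with $G$ replaced by $G'$, or omitted if there is no $G'$.

All that can remain of $L$ in $D|S_0$ is the gate $G$, its input lines and the lines of the outputs $x$ and $y$. By lemma~\ref{L:shape}, the same remains of $R$ in $D'|S'$, unless $G$ is kept, is open, and there is no output $x$. In that case the control output of $G$ is erased in $D|S_0$, and one step (E2) gives $D'|S'$.

Lemma~\ref{L:shape} also shows that the outputs $x$ and $y$ stay covered if they were, and that their depths do not increase. So $S'$ is saturated. Finally, the depth of a covered wire is computed from covered wires only, so none of these depths increases.
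\end{proof}

\subsection{The general case}
\label{SS:general}

Let us give the inputs of all circuits one fixed weight in $A$. Each wire then has a weight and a size, namely those of its term. A \emph{terminal} is an output of the circuit or the input of a gate $\epsilon$. By following a wire downwards, one finds its term as a subterm of the term of some terminal. The steps act on the terms of the terminals as follows.
\begin{itemize}
\item A neutral step changes nothing; in particular its target contains no $\epsilon$.
\item An erasing step changes nothing, removes one of these terms, or replaces one of them by some of its immediate subterms.
\item A proper step replaces an instance of $t$ by the same instance of $\hat t$, at one or more disjoint positions. It may also create terminals, by erasing letters. Such a letter is a proper subterm of $t$ or of $\hat t$, so its size is less than the size that $w$ had before the step.
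\end{itemize}

\begin{lemma}\label{L:tame}
Every infinite reduction has a tail in which all proper steps are balanced and have $H\neq\sigma$, the $3$-cell (S2) is not used, and no $\sigma$ is erased. No gate $\sigma$ is created or destroyed in this tail.
\end{lemma}

\begin{proof}
Consider the multiset of the sizes of the terminals. Erasing and neutral steps do not increase it. Neither do balanced steps, because their targets contain no $\epsilon$. Indeed, every input occurs in some output by (B1). By (B2), the only other letters needed are of the form $u(x_i)$, and they only appear when $H=\sigma$, in which case $x_i$ occurs in the output $y$. A strict step lowers the size of a terminal that is at least as large as $w$, and only creates smaller terminals. So it decreases the multiset, and there are finitely many strict steps.

After the last one, consider the multiset of the sizes of the results of the gates $\sigma$. By (B2), it never increases and it decreases at each proper step with $H=\sigma$. It also decreases when (S2) is used or when a $\sigma$ is erased. So these events happen finitely often. The last assertion follows from (B2).
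\end{proof}

\begin{theorem}\label{T:main}
Let $\Sigma$ be a Horner scheme for a one-sorted theory $\Tb$. If $\Sigma$ admits a weight, then $\Pc(\Sigma)$ is a finite convergent presentation of $\Tb$.
\end{theorem}

\begin{proof}
By proposition~\ref{P:normal}, we only have to prove termination. Let us assume that it fails.

\medskip\noindent\emph{Choice of a minimal reduction.}
The \emph{size} of a proper step is the size of $w$ before the step. A reduction is \emph{$\alpha$-bounded} when all its proper steps have size at most $\alpha$. No step increases the greatest size of a terminal, so every reduction is $\alpha$-bounded for some $\alpha$. Let $\alpha$ be the least natural number for which there is an infinite $\alpha$-bounded reduction.

An \emph{occurrence} in a circuit $D$ is a position of a symbol of $\Sigma$ in the term of a terminal. Each occurrence is produced by one gate of $D$. It is \emph{large} when the subterm at this position has size at least $\alpha$. Let $N(D)$ be the number of large occurrences. After a proper step of size at most $\alpha$, no large occurrence lies in a new terminal or strictly inside a replaced subterm. Thus, for each step of an $\alpha$-bounded reduction, the large occurrences after the step inject into those before it.

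Choose an infinite $\alpha$-bounded reduction $D_0,D_1,\dots$ with $N(D_0)$ minimal. Then $N(D_i)$ is constant, the injections are bijections, and we can follow each large occurrence along the reduction. Passing to a tail, we assume the conclusion of lemma~\ref{L:tame}.

\medskip\noindent\emph{Choice of an occurrence.}
By lemma~\ref{L:neutral}, there are infinitely many proper steps. By minimality of $\alpha$, infinitely many of them have size $\alpha$. Each of these \emph{rewrites} at least one large occurrence, meaning that this occurrence is the root of a replaced subterm. So some large occurrence $\omega$ is rewritten infinitely often.

The symbol at $\omega$ is never $u$, since it could not be rewritten afterwards. It is never a constructor either. Otherwise it would remain one by (B3); each rewriting of $\omega$ would have type (P) and decrease the natural number $[t']$, where $t'$ is the subterm at $\omega$; and no other step would increase this number. So $\omega$ is always produced by a selector gate, which we call $g_i$ in $D_i$. By (B3) again, $\omega$ is only rewritten by steps of type (T).

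Suppose that $g_i$ belongs to the source $L$ of the step from $D_i$ to $D_{i+1}$. This step is not (E1), which would destroy $\omega$. There are two possibilities.
\begin{itemize}
\item[(a)] The step has type (T) and $g_i=H$. The term $\hat t$ has the same variables as $t$ and does not contain $u$. Its head is therefore the greatest variable of $t$, which is an input of $G$. So $g_{i+1}$ is controlled by the line of an input of $G$.
\item[(b)] The step has type (E2), (S1) or (T), and $g_i$ is controlled by the line of the last input of $L$. In type (T) the step is neutral, since otherwise the result of $g_i$ would have size less than $\alpha$. So $g_{i+1}$ is controlled by the line of the same input.
\end{itemize}
Case (a) happens infinitely often.

\medskip\noindent\emph{Restriction to the gates above the control.}
We construct saturated sets $S_i$ of $D_i$ that cover the control input of $g_i$ and do not contain $g_i$. Let $S_0$ be the least saturated set that covers the control input of $g_0$. Its gates lie strictly above $g_0$.

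Suppose that $S_i$ is given. If the next step is exceptional, we first add its gate $\sigma$ to $S_i$. The set stays saturated and the step becomes inner. Then lemma~\ref{L:project} provides $S_{i+1}$.

If $g_i$ is not in $L$, both requirements are clearly preserved. If it is, the step is outer. In case (a), the gate $G$ is the origin of the control line of $g_i$. So $G\in S_i$ and the inputs of $G$ are covered. In case (b), the control line does not change. In both cases the control input of $g_{i+1}$ is covered. Moreover, $g_{i+1}$ could only belong to $S_{i+1}$ by being $G'$, with $G\in S_i$. But the occurrences produced by $G'$ were produced by $G$. This would give $g_i=G\in S_i$, which is false.

\medskip\noindent\emph{Conclusion.}
A gate $\sigma$ that belongs to some $S_i$ belongs to all the later ones, and no $\sigma$ is created. So there is an index $j$ from which no step is exceptional. By lemma~\ref{L:project}, the circuits $D_i|S_i$, for $i\geq j$, lie on an $\alpha$-bounded reduction, to which each inner step contributes one step.

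By lemma~\ref{L:prune}, $D_j|S_j$ is obtained from $D_j$, with its outputs erased, by steps (E1). One of them removes $g_j$, and with it a large occurrence. Hence $N(D_j|S_j)<N(D_j)$. By minimality, the restricted reduction is finite, so that all the steps of the original reduction are eventually outer.

From then on, consider the depth of the control input of $g_i$. It does not increase when $g_i$ is outside $L$, by lemma~\ref{L:project}. It is unchanged in case (b). In case (a), it goes from the depth of the result of $G$ to that of an input of $G$, so it decreases. Since case (a) happens infinitely often, we have a contradiction.
\end{proof}

\begin{remark}
The theorem gives back the existence of a finite convergent polygraph for a finite, one-sorted, left-linear and convergent TRS~\cite{Guiraud06}. As constructors, take the symbols $f$ such that $f(x_1,\dots,x_k)$ is irreducible. As patterns, take the left-hand sides built on them. There is no selector and no shift. Let $A$ be the set of terms of the TRS, ordered by rewriting. The size of a term is the greatest length of a sequence of rewriting steps and passages to proper subterms that starts from it. The critical terms are the patterns, and all of them are strict.
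\end{remark}

\subsection{The case of circuits over a finite field}
\label{SS:fields}

In both applications, $A$ is the set of integers $a\geq3$ and $\sz(a)=a$. We prove that $|t|\geq|\hat t|$ for all weights of the variables that are at least $2$. This takes care of (B1). Indeed, suppose that a variable of $t$ is absent from $\hat t$. Lowering its weight by $1$ lowers $|t|$ and does not change $|\hat t|$, so $t$ is strict.

We describe families of symbols by expressions in which each parameter is either a scalar or a \emph{slot}, that is, an argument of the symbol.

\begin{theorem}\label{T:fields}
For every finite field $\Fb$, the monoidal category of all maps $\Fb^n\to\Fb^m$ admits a finite convergent presentation. For Boolean functions, there is one with $15$ gates and $2143$ rules.
\end{theorem}

\begin{proof}
Let $q$ be the cardinality of $\Fb$. The maps $\Fb^n\to\Fb$ correspond bijectively to the polynomials of degree less than $q$ in each variable. We take the elements of $\Fb$ as nullary constructors, with no pattern and no shift. The selectors are the expressions
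$$
P_0+xP_1+\dots+x^{q-1}P_{q-1}
$$
in which each $P_j$ is a slot or a scalar, and $P_1,\dots,P_{q-1}$ are not all the scalar $0$. We exclude the expression $x$ itself. Expanding along the greatest variable shows that trees correspond bijectively to non-constant maps. So we have a Horner scheme.

Put $\nu(0)=0$, $\nu(1)=1$, and $\nu(d)=2$ for the other scalars. Constructors have weight $3$, and $[b]=0$. The weight of a selector is its expression computed in $\Nb$, each scalar $d$ being replaced by $\nu(d)$. On arguments at least $2$, it is strictly monotone and exceeds each argument.

For a reduced polynomial $f=\sum_mf_m\,m$, put $\|f\|=\sum_m\nu(f_m)|m|$, where $|m|$ is the value of the monomial $m$ on the weights of the variables. If $f$ is not constant, $\|f\|$ is the weight of its tree. The map $\nu$ is subadditive and submultiplicative, and reducing $x^q$ to $x$ lowers weights. Hence
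\begin{equation}\label{Eq:norm}
\|f+g\|\leq\|f\|+\|g\|\qquad\text{and}\qquad\|fg\|\leq\|f\|\,\|g\|.
\end{equation}
By induction, a term $t$ with value $f$ satisfies $|t|\geq\|f\|$, and the inequality is strict if $t$ contains a constructor.

Now let $t$ be critical. If $\hat t$ is a tree, we get $|t|\geq|\hat t|$, and $t$ is strict if it contains a constructor. If $\hat t$ is a constructor, then $|t|\geq3=|\hat t|$ and (B3) holds. Condition (B2) is empty. So we have a weight, and theorem~\ref{T:main} applies.

For $q=2$, there are $12$ stair gates, of which $7$ are open, together with two constructors and $\epsilon$. The numbers of stair gates with $0$, $1$ and $2$ data inputs are $3$, $7$ and $2$. There are $12\cdot7^{r-1}$ staircases of length $r\geq1$. So there are $3\cdot12+7\cdot96+2\cdot684=2076$ rules of type (T), besides $46$ of type (C), $14$ of type (E1) and $7$ of type (E2).
\end{proof}

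\subsection{The case of arithmetic circuits}
\label{SS:rings}

Formal polynomials have unbounded degrees and may have unbounded coefficients, while a scheme must be finite. We write exponents in base $2$ by means of the shift, and coefficients in a base $\beta$ by means of constructors.

\begin{theorem}\label{T:rings}
Let $\Kb$ be $\Zb$, $\Nb$ or a finite commutative semiring with $0\neq1$. The monoidal category whose morphisms $n\to m$ are the $m$-tuples of elements of $\Kb[x_1,\dots,x_n]$ admits a finite convergent presentation. In particular, so do the theories of commutative rings and of commutative semirings.
\end{theorem}

\begin{proof}
\emph{Digits.} If $\Kb$ is finite, all its elements are digits, $\nu$ is defined as above, and everything that mentions $\beta$ below is to be omitted. If $\Kb=\Nb$, we take $\beta=3$, the digits $0,1,2$, and $\nu(n)=n$. If $\Kb=\Zb$, we take $\beta=4$, the digits $-1,0,1,2$, and $\nu(n)=\max(n,-2n)$. In each case, $\nu$ is subadditive and submultiplicative, and it is at most $2$ on digits. Each element of $\Nb$ or $\Zb$ has a unique finite expansion in base $\beta$. For a digit $d$ and $n\neq0$, we have
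\begin{equation}\label{Eq:carry}
\nu(d+\beta n)\geq2+\nu(n).
\end{equation}
Indeed, in $\Nb$ the left side is at least $3n$. In $\Zb$ it is at least $4n-1$ if $n>0$, and at least $8|n|-4$ if $n<0$. A \emph{digit polynomial} is a polynomial whose coefficients are digits. Every polynomial is uniquely $r+\beta g$, with $r$ a digit polynomial.

\medskip\noindent\emph{The scheme.} In the following list, $P$ and $Q$ are slots or digits, and $Q$ is not the digit $0$.
\begin{itemize}
\item The shift is $u(x)=x^2$.
\item The selectors are the expressions $P+xQ$, except $x$ itself.
\item The constructors are the digits, as constants, and the \emph{carries} $P+\beta Q$.
\item A pattern is a carry with a constructor in its slot $P$, or with a digit in its slot $Q$.
\end{itemize}
Each monomial is uniquely a product of distinct letters $x_i^{2^j}$. Expanding along the greatest letter shows that trees correspond bijectively to non-constant digit polynomials. The canonical term of $r+\beta g$, with $g\neq0$, is a carry. In it, each of $r$ and $g$ is absorbed in the symbol if it is a digit, and fills a slot otherwise. The patterns exclude every other possibility, so we have a Horner scheme.

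\medskip\noindent\emph{The weight.} We put $|u|(a)=a^2-1$. A digit, as a constant, has weight $3$. A selector has weight $|P|+|x|\,|Q|$, where an absorbed digit $d$ counts as $\nu(d)$. A carry has weight $|P|+|Q|$, where an absorbed digit counts as $2$ in position $P$ and as $\nu(d)$ in position $Q$. On arguments at least $2$, these maps are strictly monotone, are at least $3$, and exceed each argument. If $b$ is a carry whose parameter $P$ is a slot, $[b]$ is the weight in that slot. Otherwise $[b]=0$.

Let the weight $|m|$ of a monomial be the product of the weights of its letters, and define $\|f\|$ as before. Replacing a product $\ell\ell$ by $u(\ell)$ lowers the weight, so~\eqref{Eq:norm} holds. Put $W(f)=\|f\|$ for a digit polynomial and, for $g\neq0$,
$$
W(r+\beta g)=\max(2,\|r\|)+W(g).
$$
Then $W(f)$ is the weight of the canonical term of $f$, unless $f$ is a digit.

\medskip\noindent\emph{Claim.} Let $f=\sum_{j=0}^k\beta^jf_j$, with $\|f_j\|\leq w_j$ for all $j$ and $w_j\geq2$ for $j<k$. Then $W(f)\leq\sum_jw_j$. If $f$ is a digit polynomial, then $W(f)\leq w_0$.

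We use induction on the length of the expansion of $f$ in base $\beta$. Write $f_0=r+\beta e$, so that $f=r+\beta g$ with $g=(e+f_1)+\beta f_2+\cdots$. Applying~\eqref{Eq:carry} to each coefficient gives $\|r\|+\|e\|\leq w_0$, and also $2+\|e\|\leq w_0$ if $e\neq0$. If $g=0$, we are done. Otherwise $e\neq0$ or $k\geq1$, and in both cases $\max(2,\|r\|)+\|e\|\leq w_0$. The induction hypothesis gives $W(g)\leq\|e\|+w_1+\dots+w_k$, which proves the claim.

\medskip\noindent\emph{The inequality $|t|\geq|\hat t|$.} Let $t$ be a critical term with value $f$. If $f$ is a digit, then $|t|\geq3=|\hat t|$. So it suffices to prove $W(f)\leq|t|$. Note that $u$ can only occur in $t$ as its root.

Assume that $t$ does not contain $u$. Compute its value with an indeterminate $Y$ in place of $\beta$ in the carries, which gives $\sum_jf_jY^j$. Compute its weight with $|P|+Y|Q|$ for the carries, which gives a polynomial $\sum_jw_jY^j$ of some degree $k$. Then $\sum_jw_j=|t|$, and $\|f_j\|\leq w_j$ by~\eqref{Eq:norm}. Moreover, the constant coefficient and all non-leading coefficients of this weight polynomial are at least $2$: this holds for variables and digits, and it is preserved by selectors and carries. The claim gives $W(f)\leq|t|$.

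Now let $t=u(v)$, where $v$ is a selector or a constructor applied to distinct variables. The same computation for the product $vv$ gives numbers $w_j$ with sum $|v|^2$. If $v$ contains a variable, the expansion of $vv$ includes the square of a non-constant monomial $m$, which weighs at most $|m|^2-1$. The corresponding $w_j$ is at least $4$ and can be lowered by $1$. So $W(f)\leq|v|^2-1=|t|$. If $v$ has no variable and $f$ is not a digit, the value of $v$ lies between $0$ and $8$ for $\Nb$, or between $-5$ and $10$ for $\Zb$. Its square has at most four digits, so $W(f)\leq8\leq|t|$.

It remains to see that $t$ is strict whenever (B2) or (B3) fails.

\medskip\noindent\emph{Condition (B2).} Suppose that $u$ occurs in $\hat t$ but not in $t$. The proof of $|t|\geq|\hat t|$ remains valid with $|u|(a)=a^2$. This change increases $|\hat t|$ and not $|t|$, so $t$ is strict. Suppose now that $t=u(v)$. Then $f$ has degree at most $2$ in each variable, so $u$ is only applied to variables in $\hat t$. If $\hat t=u(x_i)$, then $t$ is strict because $|v|>|x_i|$.

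\medskip\noindent\emph{Condition (B3).} If $t=u(v)$ and the root of $v$ is a constructor, then $f$ is constant or has a coefficient that is a non-zero multiple of $\beta$. So the root of $\hat t$ is a constructor.

Assume that $t$ does not contain $u$. If it contains a digit as a constant, then it is strict. Indeed $|t|>3$, and the proof of $W(f)\leq|t|$ remains valid when this constant is given the weight $2$. If $t$ contains a carry and $\hat t$ is a tree, then $k\geq1$, and the claim gives $|\hat t|\leq w_0<|t|$.

The only case left is that of a pattern $t=(P+\beta Q)+\beta Q'$. If $Q+Q'=0$, then $\hat t$ is the variable or the digit $P$, and $t$ is strict. Otherwise the root of $\hat t$ is a carry with the same parameter $P$, and $[\hat t]<|P+\beta Q|=[t]$.

So every critical term is strict or balanced, and theorem~\ref{T:main} applies.
\end{proof}

\section{Conclusion}

Once exchange, duplication and erasure are explicit, Boolean algebra and polynomial arithmetic can be decided by finitely many local rules, applied without any control. Neither commutativity nor the equations $x+x=0$, $xx=x$ and $x-x=0$ prevent this. In that respect, polygraphic translations do reach beyond left-linear systems, to theories that have no convergent TRS at all.

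Our construction does not translate an arbitrary convergent TRS with non-left-linear rules. It needs canonical terms in which only letters have to be compared, and we do not know whether this restriction can be lifted. Functions on a finite set whose cardinality is not a prime power are not covered either, since our weights rely on polynomial expressions.

Two quantitative questions also remain. The first is the least number of gates and rules in a convergent presentation of Boolean circuits, which we have not tried to optimise. The second is the length of reductions. Normal forms may have exponential size, and the proof of theorem~\ref{T:main} gives no explicit bound on the number of steps needed to reach them.

\end{document}
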